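\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Linear Convergence of the Optimal Control Method at Singular Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Wang derived an optimization method from an optimal control problem (OCP) and proved that it converges linearly near a minimizer with positive second derivative. Their convergence constant becomes one when the Hessian is singular. We show that the same iteration, with a fixed control weight and unit steps, converges linearly at singular minimizers if its terminal time grows geometrically. It suffices that the third derivative is Lipschitz and that the \L ojasiewicz inequality holds with exponent $3/4$. Convexity, isolation of the minimizer and rank conditions are not needed. The bound is independent of the dimension, and it is global when the weight is large enough. The known threshold for regularized Newton methods on nonconvex problems is $2/3$, and we prove that no deterministic method has such a guarantee beyond $3/4$. For larger exponents we improve on the known rates of the cubic Newton method. Finally, alternating short and long terminal times gives local linear convergence at every minimizer that passes the higher-derivative test, whatever its order.
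\end{abstract}

\section{Introduction}

Optimization models in engineering, estimation and learning often have more parameters than the data can determine. Their minimizers then have singular Hessians and need not be isolated, and the objective may be nonconvex in every neighborhood of a solution. Gradient descent with a constant step slows to a sublinear rate on such problems, and the Newton step may be undefined. The usual measure of degeneracy is the exponent $\theta$ in the inequality
\begin{align}
|\nabla f(x)|\ge\mu\,(f(x)-f_*)^{\theta}, \label{loj}
\end{align}
where $f_*$ is the minimal value. Every real-analytic function satisfies \eqref{loj} near a local minimizer with some $\theta<1$ \cite{loj}. A positive definite Hessian gives $\theta=1/2$, and the simplest degenerate function, $x^4$, gives $\theta=3/4$.

Zhang and Wang \cite{zw} obtained from an OCP an iteration with two parameters, a control weight $R$ and a terminal time $N$, that is well defined at singular Hessians. Their Theorem~1 gives local linear convergence in one variable with the constant $(R/(R+f''(x_*)))^{N+1}$, provided $f''(x_*)>0$. The choice $N=k$ at iteration $k$ makes the convergence superlinear \cite{wxgz}, and damped and Hessian-free versions are analyzed in \cite{lnz}. All these rates require a positive definite Hessian at the minimizer.

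More is known for other methods. Without convexity, the cubic Newton method converges superlinearly for $\theta<2/3$, linearly for $\theta=2/3$, and at the rate $O(k^{-2/(3\theta-2)})$ otherwise \cite{np,zwl}; see also \cite{lmz,rb}. At $\theta=3/4$ this is $O(k^{-8})$. The faster rates that we know of at this exponent need something more: convexity \cite{nes,dmn}, third derivatives and a quartic subproblem \cite{cgt}, or special structure such as matrix factorization \cite{zfz}. Davis, Drusvyatskiy and Jiang \cite{ddj} reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ gradient steps under quartic growth, assuming that the Hessian has constant rank on the solution set.

We remove the hypothesis $f''(x_*)>0$ from the theorem of \cite{zw} by changing only the terminal time. With a prescribed schedule, the iteration converges linearly for $\theta\le3/4$ and at the rate $O(k^{-2/(4\theta-3)})$ for $\theta>3/4$ (Theorem~\ref{main}). The results of \cite{zw,wxgz} are recovered as special cases (Theorem~\ref{regular}). An adaptive terminal time needs neither $\mu$ nor $\theta$ and improves the sublinear rate to $O(k^{-8/(3(4\theta-3))})$ (Theorem~\ref{adaptive}). The threshold $3/4$ is optimal for dimension-free linear rates (Theorem~\ref{lower}), although it can be passed for an individual function that satisfies the higher-derivative test (Theorem~\ref{anyorder}).

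The main idea is that nonnegativity of $f-f_*$ can replace convexity in bounding the third derivative by the Hessian. Bounds of this kind for nonnegative functions go back to Fefferman and Phong \cite{fp}, and their convex counterpart underlies \cite{nes,dmn}. We use them to transfer \eqref{loj} from $f$ to its quadratic model. Geometric parameter schedules are classical in iterated Tikhonov regularization \cite{hg}, and damping of order $\sqrt{f-f_*}$ appears in \cite{zfz}.

Section II recalls the iteration and estimates one step. Section III presents the algorithms and their convergence rates. Section IV concludes.

\section{The optimal control iteration for singular problems}

To minimize $f:\mathbb R^n\to\mathbb R$, the method of \cite{zw} starts from the OCP
\begin{align*}
\min_u\ \sum_{i=0}^N\Big[f(x_i)+\tfrac12u_i^TRu_i\Big]+f(x_{N+1}),\qquad x_{i+1}=x_i+u_i,
\end{align*}
with $R\succ0$. The optimality conditions are linearized, with $g=\nabla f(x)$ and $H=\nabla^2f(x)$ frozen at the current state. Allowing the terminal time to depend on $k$, this gives
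\begin{align}
&x_{k+1}=x_k-\bar g_0(x_k),\label{it}\\
&\bar g_{N_k}=(R+H)^{-1}g,\qquad \bar g_l=(R+H)^{-1}(g+R\bar g_{l+1}),\quad l=N_k-1,\dots,0.\label{rec}
\end{align}
We take $R=rI$ with $r>0$. A linear change of variables reduces any $R\succ0$ to this case and preserves $\theta$. Throughout, $|\cdot|$ is the Euclidean norm or the induced operator norm.

\begin{assumption}\label{A1}
$f\in C^3(\mathbb R^n)$, $f_*=\inf f>-\infty$, and $\nabla^3f$ is Lipschitz with constant $L>0$.
\end{assumption}

Write $\Delta(x)=f(x)-f_*$ and $\Delta_k=\Delta(x_k)$. The iteration is stationary once $\Delta_k=0$, so we disregard that case.

\begin{assumption}\label{A2}
For some $\mu>0$ and $\theta\in[3/4,1)$, inequality \eqref{loj} holds whenever $\Delta(x)\le2\Delta_0$.
\end{assumption}

\begin{remark}
An exponent below $3/4$ implies the exponent $3/4$ on this set, with another $\mu$. Corollary~\ref{local} needs both assumptions only near a local minimizer. An example with $\theta=3/4$ is $f(u,v)=u^2v^2$, for which $|\nabla f|\ge2\sqrt2f^{3/4}$. Near the origin it is nonconvex, its minimizers do not form a manifold, and its Hessian changes rank on them.
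\end{remark}

We use the constants
\begin{align}
a=4\theta-3,\qquad D=\frac{r^2}{1024L},\qquad \gamma=\frac{\mu^2D^{a/2}}{\sqrt L},\qquad c=\frac1{16000}. \label{const}
\end{align}
Decreasing $\mu$ if necessary, we assume $\gamma\le1$. No attempt is made to optimize numerical constants.

It is convenient to index \eqref{rec} forward. Put $Q=r(rI+H)^{-1}$, $s_0=0$, and
\begin{align}
s_j=(rI+H)^{-1}(rs_{j-1}-g)=-\frac1r\sum_{i=1}^jQ^ig,\qquad m_j=-g^Ts_j-\tfrac12s_j^THs_j. \label{sj}
\end{align}
Then \eqref{it} reads $x_{k+1}=x_k+s_{N_k+1}$, and $m_j$ is the decrease predicted by the quadratic model.

\begin{remark}
The sum in \eqref{sj} is geometric. After one eigendecomposition of $H$, any $s_j$ costs $O(n^2+n\log j)$ arithmetic operations, so long terminal times are affordable.
\end{remark}

\begin{lemma}\label{path}
Let $H\succeq-\frac r{32}I$ and $d_j=s_j-s_{j-1}$. For $j\ge1$,
\begin{align}
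&g+Hs_j=-rd_j,\qquad m_j-m_{j-1}=d_j^T(rI+\tfrac12H)d_j\ge\tfrac34r|d_j|^2,\label{inc}\\
&|s_j|^2\le\frac{4j}{3r}m_j,\qquad s_j^THs_j\le2m_j,\qquad m_{j+1}\le3m_j.\label{three}
\end{align}
\end{lemma}

\begin{proof}
The first identity restates \eqref{sj}. The second follows by expanding the quadratic model at $s_j$. Summing \eqref{inc} and using $|s_j|^2\le j\sum_{i\le j}|d_i|^2$ gives the first bound in \eqref{three}. Since $g+Hs_j=Q^jg$ and $Q\succ0$,
\[
m_j-\tfrac12s_j^THs_j=-(g+Hs_j)^Ts_j=\frac1r\sum_{i=1}^jg^TQ^{i+j}g\ge0 .
\]
Finally, $d_{j+1}=Qd_j$, $|Q|\le32/31$, and $Q$ commutes with $rI+\frac12H\succ0$. Hence $m_{j+1}-m_j\le(32/31)^2(m_j-m_{j-1})\le2m_j$.
\end{proof}

The next two lemmas concern a normalized function $F\ge0$ with $F(0)=1$ and a $1$-Lipschitz third derivative. In them, $g$, $H$ and $T$ are the first three derivatives of $F$ at $0$.

\begin{lemma}\label{geom}
We have $H\succeq-I$, so $\|h\|^2=h^THh+2|h|^2$ defines a Euclidean norm with $\|h\|\ge|h|$. Moreover,
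\begin{align}
&|g^Th|\le3\|h\|,\qquad |T[h,h,h]|\le\tfrac{27}4\|h\|\,|h|^2&&\text{for all }h,\label{odd}\\
&|F(h)-1-g^Th-\tfrac12h^THh|\le\tfrac76\|h\|\,|h|^2&&\text{for }|h|\le1,\label{model}\\
&|v^T(\nabla^2F(h)-H)w|\le7\|h\|\,\|v\|\,\|w\|&&\text{for }\|h\|\le\tfrac12\text{ and all }v,w.\label{hess}
\end{align}
\end{lemma}

\begin{proof}
Let $\phi(\tau)=\tau g^Th+\tau^3T[h,h,h]/6$. Taylor's formula and $F(\pm\tau h)\ge0$ give
\[
|\phi(\tau)|\le1+\tfrac12\tau^2h^THh+\tfrac1{24}\tau^4|h|^4 .
\]
For $|h|=1$ and $\tau=2$ this yields $h^THh\ge-5/6$.

Now let $\|h\|=1$ and $1\le\tau\le|h|^{-2}$. Then $|\phi(\tau)|\le\frac{37}{24}\tau^2$ and $|\phi(2\tau)|\le\frac{11}3\tau^2$. The identities
\[
6g^Th=8\phi(1)-\phi(2),\qquad \tau^3T[h,h,h]=\phi(2\tau)-2\phi(\tau),
\]
the second taken at $\tau=|h|^{-2}$, prove \eqref{odd}. Adding the Taylor remainder $|h|^4/24$ to $|T[h,h,h]|/6$ proves \eqref{model}.

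By Banach's theorem \cite{ban}, a symmetric trilinear form on a Euclidean space attains its norm at three equal arguments. Thus \eqref{odd} implies $|T[h,v,w]|\le\frac{27}4\|h\|\|v\|\|w\|$. Together with $|\nabla^2F(h)-H-T[h]|\le|h|^2/2$, this gives \eqref{hess}.
\end{proof}

The gradient of the model need not be close to $\nabla F$ in the norm $|\cdot|$, because $T$ may be large in directions of high curvature. A lower bound on $|\nabla F|$ nevertheless passes to the model.

\begin{lemma}\label{transfer}
Let $0<\epsilon\le1$, and suppose that $|\nabla F(y)|\ge\epsilon F(y)^\theta$ whenever $|y|\le1$ and $F(y)\le2$. Then $|g+Hs|\ge\epsilon/100$ for all $s$ with $\|s\|\le\sqrt\epsilon/30$.
\end{lemma}

\begin{proof}
Let $\mathcal B=\{h:\|h\|\le1/15\}$. By \eqref{odd} and \eqref{model}, $|F-1|\le1/4$ on $\mathcal B$. Hence $|\nabla F|\ge3\epsilon/4$ on $\mathcal B$. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|$, so that $\|\cdot\|_*\le|\cdot|$.

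We claim that $\|\nabla F(s)\|_*\ge\epsilon/60$. Suppose not. By \eqref{hess}, the function $F(h)+|h-s|^2$ is $\frac12$-strongly convex on $\mathcal B$ with respect to $\|\cdot\|$. Its minimizer $y$ over $\mathcal B$ therefore satisfies
\[
\|y-s\|\le2\|\nabla F(s)\|_*<\epsilon/30 .
\]
So $y$ is interior to $\mathcal B$, and $|\nabla F(y)|=2|y-s|<\epsilon/15$. This is a contradiction.

Integrating \eqref{hess} gives $\|\nabla F(s)-g-Hs\|_*\le\frac72\|s\|^2$. Consequently
\[
|g+Hs|\ge\|g+Hs\|_*\ge\frac\epsilon{60}-\frac{7\epsilon}{1800}\ge\frac\epsilon{100}.\qedhere
\]
\end{proof}

Call the index $j$ \emph{acceptable} at $x$ if
\begin{align}
f(x+s_j)\le f(x)-\tfrac12m_j. \label{test}
\end{align}

\begin{lemma}\label{step}
Let Assumption~\ref{A1} hold and let $0<\Delta=\Delta(x)\le D$. Then $\nabla^2f(x)\succeq-\frac r{32}I$, so every $s_j$ is defined.

(i) If $j^2\Delta\le D$, then $j$ is acceptable, and more precisely
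\[
f(x+s_j)\le f(x)-\Big(1-\tfrac{11}{32}\,j\sqrt{\Delta/D}\Big)m_j .
\]

Suppose also that Assumption~\ref{A2} holds and $\Delta\le\Delta_0$. Put $E(\Delta)=\mu^{3/2}L^{-3/8}\Delta^{1+3a/8}$.

(ii) For all $j\ge1$, $m_j\ge c\min\{j\mu^2\Delta^{2\theta}/r,\ E(\Delta)\}$. If $j^2\Delta\le D$, the minimum is the first entry.

(iii) If $j$ is not acceptable, then $m_j\ge cE(\Delta)$.
\end{lemma}

\begin{proof}
Let $\ell=(\Delta/L)^{1/4}$ and $F(h)=\Delta(x+\ell h)/\Delta$. This function is normalized as above, so Lemma~\ref{geom} gives $\nabla^2f(x)\succeq-\sqrt{L\Delta}\,I\succeq-\frac r{32}I$. The recursion \eqref{sj} for $F$ with the weight $\hat r=r/\sqrt{L\Delta}\ge32$ produces $s_j/\ell$ and $m_j/\Delta$. For the rest of the proof, $s_j$, $d_j$ and $m_j$ denote the normalized quantities. Put
\[
t=\frac j{\hat r}=\frac j{32}\sqrt{\Delta/D},\qquad \epsilon=\mu L^{-1/4}\Delta^{a/4}\le\sqrt\gamma\le1 .
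\]
By \eqref{three},
\begin{align}
|s_j|^2\le\tfrac43tm_j,\qquad \|s_i\|^2\le2m_i+2|s_i|^2\quad\text{for all }i. \label{norms}
\end{align}

(i) Here $t\le1/32$, so $|s_j|^2\le m_j/24$ and $\|s_j\|^2\le25m_j/12$. By Lemma~\ref{geom},
\[
m_j\le3\|s_j\|+\tfrac12|s_j|^2\le3\sqrt{25m_j/12}+m_j/48 .
\]
Thus $m_j\le20$, $|s_j|\le1$ and $\|s_j\|\le6.5$. The error in \eqref{model} at $s_j$ is at most $\frac76\cdot6.5\cdot\frac43tm_j\le11tm_j$, which proves (i).

(ii) and (iii). The two entries of the minimum are $\Delta t\epsilon^2$ and $\Delta\epsilon^{3/2}$, so the first is the smaller when $t\le1$. Assumption~\ref{A2} supplies the hypothesis of Lemma~\ref{transfer}. Set $\rho=\sqrt\epsilon/30$ and $\beta=\epsilon/100$.

Suppose first that $\|s_i\|\le\rho$ for all $i\le j$. Then $\hat r|d_i|\ge\beta$ for $1\le i\le j$, and \eqref{inc} gives
\begin{align}
m_j\ge\tfrac34t\beta^2\ge ct\epsilon^2,\qquad m_j\ge\tfrac34\beta|s_j|. \label{inside}
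\end{align}
The error in \eqref{model} is at most $\frac76\rho^2|s_j|\le m_j/2$, so $j$ is acceptable.

Otherwise let $i\le j$ be the first index with $\|s_i\|>\rho$. If $\|d_i\|\ge\rho/2$, then \eqref{inc} gives $m_i\ge\frac12\|d_i\|^2\ge\rho^2/8$. If not, then $\|s_{i-1}\|>\rho/2$, and \eqref{norms} shows that $m_{i-1}\ge\rho^2/16$ or $|s_{i-1}|\ge\rho/4$. In the last case, \eqref{inside} for the index $i-1$ gives $m_{i-1}\ge3\beta\rho/16$. Each of these three lower bounds is at least $c\epsilon^{3/2}$, and $m_j\ge m_i\ge m_{i-1}$. This proves (ii) and (iii).
\end{proof}

\begin{remark}
Part (i) does not use Assumption~\ref{A2}. Hence the scheme of \cite{zw} with fixed $N$ is a descent method from any $x_0$ such that $r\ge32(N+1)\sqrt{L\Delta_0}$. The predicted decreases are summable, so by \eqref{inc} every cluster point is stationary.
\end{remark}

\section{The proposed algorithms and convergence analysis}

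Lemma~\ref{step} permits a terminal time of order $\Delta^{-1/2}$. The first algorithm follows this scale by a schedule fixed in advance, and it never evaluates $f$.

\medskip
\noindent{\bf Algorithm 1}:\\
1). Choose $x_0$, $r>0$ and $\eta>0$. Set $\tau_k=e^{\eta k}$ if $\theta=3/4$, and $\tau_k=(1+a\eta k)^{1/a}$ if $\theta>3/4$;\\
2). For $k=0,1,\dots$, apply \eqref{it}--\eqref{rec} with $N_k+1=\lfloor\tau_k\rfloor$.
\medskip

\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $r\ge32\sqrt{L\Delta_0}$, and let $0<\eta\le c\gamma/256$. Then Algorithm~1 is well defined, $f(x_k)$ is nonincreasing, and $x_k$ converges to a minimizer $x_\infty$. For all $k\ge0$,
\begin{align}
f(x_k)-f_*\le\frac D{\tau_k^2},\qquad |x_k-x_\infty|\le\frac{300}{\mu(1-\theta)}\Big(\frac D{\tau_k^2}\Big)^{1-\theta}. \label{rate}
\end{align}
In particular, for $\theta=3/4$ the convergence is linear: $f(x_k)-f_*\le De^{-2\eta k}$.
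\end{theorem}

\begin{proof}
Consider a step with $j=N_k+1$, $j^2\Delta_k\le D$ and $\Delta_k\le\Delta_0$. By Lemma~\ref{step},
\begin{align}
\Delta_k-\Delta_{k+1}\ge\frac{m_j}2\ge\frac{cj}{2r}\mu^2\Delta_k^{2\theta}. \label{dec}
\end{align}

Put $\delta_k=\Delta_k/D$. We show by induction that $\delta_k\le\tau_k^{-2}$ and $\Delta_k\le\Delta_0$. For $k=0$ this is the condition on $r$. If it holds for $k$, then \eqref{dec} applies. Since $j\ge\tau_k/2$ and $r=32\sqrt{LD}$, we get
\[
\delta_{k+1}\le\delta_k-\frac{c\gamma}{128}\tau_k\delta_k^{2\theta}\le\delta_k-2\eta\tau_k\delta_k^{2\theta}.
\]
The last expression increases with $\delta_k$ on $[0,\tau_k^{-2}]$, because $\tau_k\delta_k^{2\theta-1}\le\tau_k^{-a}\le1$ there. Therefore
\[
\delta_{k+1}\le\tau_k^{-2}(1-2\eta\tau_k^{-a})\le\tau_k^{-2}\exp(-2\eta\tau_k^{-a})\le\tau_{k+1}^{-2}.
\]
The last inequality holds because $\frac d{dk}\log\tau_k=\eta\tau_k^{-a}$ is nonincreasing. This proves the first bound in \eqref{rate}.

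For the iterates we use the standard finite-length argument \cite{ama}. By \eqref{three} and \eqref{dec},
\[
|x_{k+1}-x_k|^2\le\frac{8j}{3r}(\Delta_k-\Delta_{k+1})\le\frac{16}{3c}\,\frac{(\Delta_k-\Delta_{k+1})^2}{\mu^2\Delta_k^{2\theta}} .
\]
Concavity of $\Delta\mapsto\Delta^{1-\theta}$ then gives
\begin{align}
|x_{k+1}-x_k|\le\frac{300}{\mu(1-\theta)}\big(\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\big). \label{length}
\end{align}
Summation proves convergence and the second bound in \eqref{rate}.
\end{proof}

\begin{remark}\label{quartic}
Geometric growth is necessary, and the constant $e^{-2\eta}$ is exact. For $f(x)=x^4$, $x_0>0$ and any terminal times,
\[
\tfrac23x_k<x_{k+1}<x_k,\qquad x_k-x_{k+1}\le4(N_k+1)x_k^3/r .
\]
Hence $x_k^{-2}\le x_0^{-2}+\frac{18}r\sum_{i<k}(N_i+1)$. So $f(x_k)$ is at least of order $k^{-2}$ for the scheme of \cite{zw}, of order $k^{-4}$ for that of \cite{wxgz}, and of order $e^{-2\eta k}$ for Algorithm~1. No choice of terminal times converges superlinearly on this function.
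\end{remark}

\begin{corollary}\label{local}
Let $x_*$ be a local minimizer of $f$, and put $f_*=f(x_*)$. Suppose that, near $x_*$, the third derivative is Lipschitz and \eqref{loj} holds with $\theta\in[3/4,1)$. Then for every $r>0$ and every sufficiently small $\eta>0$, Algorithm~1 converges to a local minimizer at the rate \eqref{rate}, with suitable $L$ and $\mu$, from all $x_0$ in a neighborhood of $x_*$. This applies to every local minimizer of a real-analytic function.
\end{corollary}

\begin{proof}
Multiply $f-f_*$ by a nonnegative smooth cutoff of small support that equals one on a ball $U$ about $x_*$. The product satisfies Assumption~\ref{A1} for some $L$, and it satisfies \eqref{loj} on $U$. If $x_0$ is close enough to $x_*$, then $\Delta_0\le D$ and $U$ contains the closed ball about $x_0$ of radius
\[
\frac{300\,\Delta_0^{1-\theta}}{\mu(1-\theta)}+(\Delta_0/L)^{1/4}.
\]
Lemma~\ref{step} uses \eqref{loj} only within distance $(\Delta_k/L)^{1/4}$ of $x_k$. By induction with \eqref{length}, all these points lie in $U$, and the proof of Theorem~\ref{main} applies.
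\end{proof}

The next result shows that nothing is lost at a regular minimizer.

\begin{theorem}\label{regular}
Let Assumptions~\ref{A1} and~\ref{A2} hold. If $N_k\equiv N$ and $r\ge32(N+1)\sqrt{L\Delta_0}$, then \eqref{it}--\eqref{rec} converges to a minimizer $x_\infty$. If moreover $|\nabla f|^2\ge2\sigma(f-f_*)$ near $x_\infty$ for some $\sigma>0$, then
\begin{align}
\limsup_{k\to\infty}\Big(\frac{\Delta_{k+1}}{\Delta_k}\Big)^{1/2}\le\Big(\frac r{r+\sigma}\Big)^{N+1}. \label{old}
\end{align}
If the same inequality holds near the limit in Theorem~\ref{main}, then Algorithm~1 satisfies $\Delta_{k+1}/\Delta_k\to0$.
\end{theorem}

\begin{proof}
For fixed $N$, inequalities \eqref{dec} and \eqref{length} hold at every step. They give $\Delta_k\to0$ and convergence of $x_k$.

For either scheme, let $F_k(h)=\Delta(x_k+\sqrt{\Delta_k}\,h)/\Delta_k$. The Hessians of $F_k$ converge locally uniformly to $H_\infty=\nabla^2f(x_\infty)$. Since $F_k\ge0$ and $F_k(0)=1$, the gradients $\nabla F_k(0)$ are bounded. So every subsequence has a further subsequence converging locally in $C^2$ to a quadratic $q\ge0$ with $q(0)=1$ and $|\nabla q|^2\ge2\sigma q$.

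Such a quadratic has the form $q(h)=\frac12(h-h_*)^TH_\infty(h-h_*)$, and the nonzero eigenvalues of $H_\infty$ are at least $\sigma$. For $q$, the recursion \eqref{sj} gives $s_j-h_*=-Q^jh_*$. Hence, for each fixed $j$,
\begin{align}
\liminf_{k\to\infty}\frac{m_j(x_k)}{\Delta_k}\ge1-\Big(\frac r{r+\sigma}\Big)^{2j}. \label{lim}
\end{align}
With $j=N+1$, Lemma~\ref{step}(i) now gives \eqref{old}.

For Algorithm~1, $N_k\to\infty$ and $m_j$ is nondecreasing in $j$. So \eqref{lim} gives $\liminf m_{N_k+1}(x_k)/\Delta_k\ge1$. Lemma~\ref{step}(i) first yields $\limsup\Delta_{k+1}/\Delta_k\le11/32$. As $\tau_{k+1}\le e^\eta\tau_k$, it follows that $\tau_k^2\Delta_k\to0$. A second use of Lemma~\ref{step}(i) gives $\Delta_{k+1}/\Delta_k\to0$.
\end{proof}

\begin{remark}
Theorem~\ref{regular} localizes as in Corollary~\ref{local}. For $n=1$ and $f''(x_*)>0$, every $\sigma<f''(x_*)$ is allowed, and \eqref{old} becomes the constant of \cite[Theorem~1]{zw}. The gradient inequality in Theorem~\ref{regular} also covers nonisolated minimizers; its geometry is described in \cite{rb}.
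\end{remark}

When function values are available, the terminal time can be chosen without knowing $\mu$ or $\theta$.

\medskip
\noindent{\bf Algorithm 2}:\\
1). Choose $x_0$ and $r>0$;\\
2). At iteration $k$, take $j=2^k$ if this index satisfies \eqref{test}. Otherwise find by bisection an acceptable $j<2^k$ such that $j+1$ is not acceptable;\\
3). Apply \eqref{it}--\eqref{rec} with $N_k+1=j$ and return to 2).
\medskip

\begin{theorem}\label{adaptive}
Let Assumptions~\ref{A1} and~\ref{A2} hold and let $r\ge32\sqrt{L\Delta_0}$. Iteration $k$ of Algorithm~2 uses one gradient, one Hessian and at most $k+1$ trial values of $f$, and
\begin{align}
\Delta_{k+1}\le\Delta_k-\frac c6\min\Big\{\frac{2^k}r\mu^2\Delta_k^{2\theta},\ E(\Delta_k)\Big\}. \label{ad}
\end{align}
Consequently $\Delta_k$ decays geometrically if $\theta=3/4$, and $\Delta_k=O(k^{-8/(3(4\theta-3))})$ if $\theta>3/4$.
\end{theorem}

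\begin{proof}
Inductively, $\Delta_k\le\Delta_0\le D$. So $j=1$ is acceptable and the bisection is well defined. If $j=2^k$ is used, Lemma~\ref{step}(ii) gives \eqref{ad}. Otherwise \eqref{three} and Lemma~\ref{step}(iii) give $m_j\ge m_{j+1}/3\ge cE(\Delta_k)/3$, and \eqref{ad} follows from \eqref{test}.

If the first entry of the minimum is the smaller at iteration $i$, then $\Delta_i^{1/2+a/8}=O(2^{-i})$, and so $\Delta_i=O(2^{-i})$. If this happens for some $i\in[k/2,k)$, then $\Delta_k=O(2^{-k/2})$. Otherwise $\Delta_{i+1}\le\Delta_i(1-b\Delta_i^{3a/8})$ for all these $i$, where $b=c\mu^{3/2}L^{-3/8}/6$. For $a=0$ this is geometric decay. For $a>0$ it implies $\Delta_{i+1}^{-3a/8}\ge\Delta_i^{-3a/8}+3ab/8$, and summation gives the stated rate.
\end{proof}

We now show that the threshold $3/4$ cannot be raised. The proof adapts the chain construction of \cite{cdhs}; a related construction for $\theta=1/2$ and first-order methods is in \cite{yfl}.

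\begin{theorem}\label{lower}
Let $3/4<\theta<1$ and $L,\mu>0$. There is $b=b(L,\mu,\theta)>0$ with the following property. Let $k\ge1$, and consider any deterministic method on $\mathbb R^{3k+1}$ that computes $x_{i+1}$ from the values and the derivatives of all orders at $x_0,\dots,x_i$. Then some $C^\infty$ function satisfying Assumptions~\ref{A1} and~\ref{A2} has
\[
\Delta_0\le4bk^{-3/(4\theta-3)},\qquad \Delta_k\ge bk^{-3/(4\theta-3)}.
\]
Thus no linear rate can depend only on $L$, $\mu$, $\theta$ and an upper bound for $\Delta_0$.
\end{theorem}

\begin{proof}
Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. With $z_0=1$, define on $\mathbb R^{2k}$
\[
G(z)=\sum_{i=1}^{2k}\big[(z_i-2)^2+\chi(z_{i-1})B(z_i)\big],\qquad B(y)=\int_y^12(2-\tau)\chi(|\tau|)\,d\tau .
\]
The function $B$ is nonnegative and bounded, vanishes on $[1,\infty)$, and has $B(0)\le3$. So $\min G=0$ and $G(0)\le14k$. Each summand involves two adjacent coordinates and has bounded fourth derivatives. Hence $\nabla^3G$ is Lipschitz with a constant $C_0$ independent of $k$.

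The partial derivatives are
\[
\partial_iG=2(z_i-2)\big[1-\chi(z_{i-1})\chi(|z_i|)\big]+\chi'(z_i)B(z_{i+1}),
\]
without the last term when $i=2k$. If some $z_i<1$, the first such index has $\partial_iG\le-2$. Otherwise $|\nabla G|=2\sqrt G$. In both cases $|\nabla G|\ge(G/(28k))^\theta$ wherever $G\le28k$.

Let $f(x)=\beta G(U^Tx/w)$, where $U$ has orthonormal columns $u_1,\dots,u_{2k}$, and $\beta,w>0$ solve
\[
\beta=Lw^4/C_0,\qquad \beta^{1-\theta}=\mu w(28k)^\theta .
\]
Then $\nabla^3f$ is $L$-Lipschitz and \eqref{loj} holds wherever $f\le28k\beta$. Also $\beta$ is a constant multiple of $k^{-4\theta/a}$, so $4k\beta=bk^{-3/a}$ with $b=b(L,\mu,\theta)$.

Choose $U$ as the method runs. When $x_i$ is produced, $0\le i\le k$, take $u_{i+1}$ orthogonal to $x_0,\dots,x_i$ and to the earlier columns. Take the remaining columns orthogonal to $x_0,\dots,x_k$. At $x_i$ we then have $z_l=0$ for all $l>i$. The $l$th summand of $G$ is constant near $z_{l-1}=z_l=0$, so near $x_i$ the function $f$ depends only on $u_1,\dots,u_{i+1}$. All answers given to the method are therefore consistent with the final $f$.

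Finally, $\Delta_0=\beta G(0)\le14k\beta$, which also verifies Assumption~\ref{A2}. At $x_k$ the last $k$ summands are each at least $4$, so $\Delta_k\ge4k\beta$.
\end{proof}

\begin{remark}
For $3/4<\theta<1$, the rate exponents $2/a$ and $8/(3a)$ of Algorithms~1 and~2 both exceed the exponent $2/(3\theta-2)$ of \cite{zwl}. They fall short of the exponent $3/a$ in Theorem~\ref{lower}, which methods using third derivatives attain \cite{cgt}. We do not know whether $8/(3a)$ is the best possible for \eqref{it}--\eqref{rec}.
\end{remark}

Theorem~\ref{lower} leaves room for linear rates whose constants depend on the individual function. Let $f$ be $C^\infty$ near a stationary point $x_*=0$. Suppose that $\nabla^2f(0)=\operatorname{diag}(A,0)$ with $A\succ0$, in orthonormal coordinates $x=(u,v)$; the block $A$ may be absent. By the implicit function theorem, $\nabla_uf(u,v)=0$ has a smooth local solution $u=\psi(v)$ with $\psi(0)=0$ and $\psi'(0)=0$. Put $\varphi(v)=f(\psi(v),v)$. We say that $x_*$ passes the \emph{higher-derivative test of order $p\ge4$} if
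\begin{align}
\varphi(v)=f(0)+\varphi_p(v)+O(|v|^{p+1}), \label{hot}
\end{align}
where $\varphi_p$ is a form of degree $p$ that is positive for $v\ne0$. The form need not be convex.

The graph of $\psi$ is a curved valley, and a long step leaves it. We allow the cost to rise and then return with short terminal times. Alternating in this way is the idea of the ravine method, which \cite{ddj} uses for gradient descent under quartic growth.

\medskip
\noindent{\bf Algorithm 3}:\\
1). Choose $x_0$, positive $r,\kappa,\ell_0$, and $\eta\in(0,1)$. Set $\ell_i=(1-\eta)^i\ell_0$;\\
2). In cycle $i=0,1,\dots$, apply \eqref{it}--\eqref{rec} $2p$ times with $N+1=\lceil\ell_i^{-1/2}\rceil$, and then once with $N+1=\lceil r\kappa\ell_i^{2-p}\rceil$.
\medskip

\begin{theorem}\label{anyorder}
Let $x_*$ pass the higher-derivative test of order $p$, and let $r>0$. For every sufficiently small $\kappa>0$ there are $\bar\eta,\bar\ell>0$ such that, if $\eta\le\bar\eta$ and $|x_0-x_*|\le\ell_0\le\bar\ell$, the iterates of Algorithm~3 in cycle $i$ satisfy $|x_k-x_*|\le2(1-\eta)^i\ell_0$. In particular, the convergence is linear.
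\end{theorem}

\begin{proof}
The constants in $O(\cdot)$ depend only on $f$ and $r$. Let $\ell$ be small and $|x|\le2\ell$. Let $z=(\psi(v),v)$ be a point of the graph of $\psi$ nearest to $x$, and put $e=|x-z|\le2\ell$. Let $\Pi$ be the orthogonal projector onto the tangent space at $z$, so that $\Pi(x-z)=0$. Since $\psi'(v)=O(\ell)$,
\begin{align}
z=(0,v)+O(\ell^2),\qquad \Pi=\operatorname{diag}(0,I)+O(\ell),\qquad |v|\le|z|\le|x|+O(\ell^2). \label{proj}
\end{align}
The last bound follows from $z=\Pi z+O(\ell^2)=\Pi x+O(\ell^2)$.

Firstly, we expand a single step. On the graph, $\nabla f(z)=(0,\nabla\varphi(v))=O(\ell^{p-1})$. Differentiating this identity gives $\nabla^2f(z)\Pi=O(\ell^{p-2})$. Hence $H=\nabla^2f(x)$ satisfies $H\Pi=O(\omega)$, where $\omega=e+\ell^{p-2}$.

The matrix $H$ has $\dim u$ eigenvalues above a fixed $\alpha>0$, and its other eigenvalues are $O(\ell)$. Let $\Pi'$ be the spectral projector for the latter. Orthogonal projectors of equal rank satisfy $|\Pi-\Pi'|=|(I-\Pi')\Pi|$ \cite[Section~2.5]{gvl}. Thus $|\Pi-\Pi'|\le|H\Pi|/\alpha=O(\omega)$, and so $H\Pi'=O(\omega)$.

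Put $j=N+1$, $t=j/r$ and $P=\frac1r\sum_{i=1}^jQ^i$, and suppose $t\omega\le1$. On the range of $\Pi'$ we have $Q^i=I+O(t\omega)$ for $i\le j$. On its orthogonal complement, $|P|\le1/\alpha$ and $|Q^j|\le\rho^j$ with $\rho=r/(r+\alpha)$. Therefore
\[
P=t\Pi+O(1+t^2\omega)=O(t),\qquad Q^j(x-z)=O\big((\rho^j+\omega)e\big).
\]
Since $I-PH=Q^j$ and $\nabla f(x)=\nabla f(z)+H(x-z)+O(e^2)$, the next iterate is
\begin{align}
x^+=z-t\Pi\nabla f(z)+O\big((\rho^j+\omega+te)e+(1+t^2\omega)\ell^{p-1}\big). \label{exp}
\end{align}

Secondly, suppose that a cycle starts with $|x|\le\ell=\ell_i$. In a short step, $t=O(\ell^{-1/2})$, $\omega=O(\ell)$ and $\rho^j=O(\ell^{1/2})$. So \eqref{exp} gives
\[
|x^+-z|=O(\ell^{1/2}e+\ell^{p-3/2}).
\]
This bounds the new distance to the graph. With \eqref{proj}, it also gives $|x^+|\le|x|+O(\ell^{3/2})$. For small $\ell$, the $2p$ short steps therefore stay in $|x|\le2\ell$ and end with
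\[
e\le\ell^{p-2},\qquad |x|\le\ell+O(\ell^{3/2}).
\]

Thirdly, in the long step $\kappa\ell^{2-p}\le t\le2\kappa\ell^{2-p}$, and so $t\omega\le4\kappa\le1$. By \eqref{proj} and \eqref{exp},
\[
|x^+|\le|v-t\nabla\varphi(v)|+O(\kappa^2\ell+\ell^2).
\]
Euler's identity and \eqref{hot} give $v^T\nabla\varphi(v)\ge b|v|^p$ near $0$ for some $b>0$, while $\nabla\varphi(v)=O(|v|^{p-1})$. Hence, for small $\kappa$,
\[
|v-t\nabla\varphi(v)|^2\le|v|^2\big(1-bt|v|^{p-2}\big).
\]
Treating $|v|\le\ell/2$ and $|v|>\ell/2$ separately, we obtain
\[
|x^+|\le\ell\big(1-2^{1-p}b\kappa+O(\kappa^2+\ell^{1/2})\big).
\]
Fix $\kappa$ small and then $\bar\ell$ small, so that the right side is at most $(1-2^{-p}b\kappa)\ell$. With $\bar\eta=2^{-p}b\kappa$, the next cycle starts with $|x|\le\ell_{i+1}$. Induction completes the proof.
\end{proof}

\begin{remark}
Every isolated local minimizer of an analytic function whose Hessian has a one-dimensional kernel passes the test, because $\varphi$ is then a nonconstant analytic function of one variable with a minimum at $0$. An example is $(u-v^2)^2+v^p$ with $p\ge4$ even, for which $\theta\ge1-1/p$. In the scalar setting of \cite{zw}, Theorems~\ref{regular} and~\ref{anyorder} together cover every local minimizer of a smooth function at which some derivative is nonzero.
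\end{remark}

\section{Conclusion}

The optimal control iteration does not need a nonsingular Hessian to converge linearly. With a fixed weight and a geometrically growing terminal time, it has a dimension-free linear rate up to the \L ojasiewicz exponent $3/4$, without convexity, and no deterministic method has such a rate for a larger exponent. The original convergence constant and superlinear convergence are retained at regular minimizers. Alternating terminal times extend local linear convergence to minimizers of any order that pass the higher-derivative test. The best rate of the iteration for general functions with $\theta>3/4$ remains open.

\begin{thebibliography}{99}
\bibitem{loj} S.~\L ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963, pp.~87--89.
\bibitem{zw} H.~Zhang and H.~Wang, ``Optimization methods rooting in optimal control,'' arXiv:2312.01334, 2023.
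\bibitem{wxgz} H.~Wang, Y.~Xu, Z.~Guo, and H.~Zhang, ``Optimization algorithms with superlinear convergence rate,'' \emph{IEEE Trans. Autom. Control}, vol.~71, pp.~684--691, 2026. See also arXiv:2403.11115.
\bibitem{lnz} Q.~Li, Y.-H.~Ni, and H.~Zhang, ``Optimal-control-enabled Hessian-free optimization,'' arXiv:2612.44138.
\bibitem{np} Y.~Nesterov and B.~T. Polyak, ``Cubic regularization of Newton method and its global performance,'' \emph{Math. Program.}, vol.~108, pp.~177--205, 2006.
\bibitem{zwl} Y.~Zhou, Z.~Wang, and Y.~Liang, ``Convergence of cubic regularization for nonconvex optimization under K\L{} property,'' in \emph{NeurIPS}, 2018.
\bibitem{lmz} G.~Li, B.~Mordukhovich, and J.~Zhu, ``Generalized metric subregularity with applications to high-order regularized Newton methods,'' arXiv:2406.13207, 2024.
\bibitem{rb} Q.~Rebjock and N.~Boumal, ``Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions,'' arXiv:2303.00096, 2023.
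\bibitem{nes} Y.~Nesterov, ``Superfast second-order methods for unconstrained convex optimization,'' \emph{J. Optim. Theory Appl.}, vol.~191, pp.~1--30, 2021.
\bibitem{dmn} N.~Doikov, K.~Mishchenko, and Y.~Nesterov, ``Super-universal regularized Newton method,'' \emph{SIAM J. Optim.}, vol.~34, pp.~27--56, 2024.
\bibitem{cgt} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint, \emph{Evaluation Complexity of Algorithms for Nonconvex Optimization}. SIAM, 2022.
\bibitem{zfz} J.~Zhang, S.~Fattahi, and R.~Y. Zhang, ``Preconditioned gradient descent for over-parameterized nonconvex matrix factorization,'' in \emph{NeurIPS}, 2021.
\bibitem{ddj} D.~Davis, D.~Drusvyatskiy, and L.~Jiang, ``Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth,'' arXiv:2409.19791, 2024.
\bibitem{fp} C.~Fefferman and D.~H. Phong, ``On positivity of pseudo-differential operators,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~75, pp.~4673--4674, 1978.
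\bibitem{hg} M.~Hanke and C.~W. Groetsch, ``Nonstationary iterated Tikhonov regularization,'' \emph{J. Optim. Theory Appl.}, vol.~98, pp.~37--53, 1998.
\bibitem{ban} S.~Banach, ``\"Uber homogene Polynome in $(L^2)$,'' \emph{Studia Math.}, vol.~7, pp.~36--44, 1938.
\bibitem{ama} P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, pp.~531--547, 2005.
\bibitem{cdhs} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, pp.~71--120, 2020.
\bibitem{yfl} P.~Yue, C.~Fang, and Z.~Lin, ``On the lower bound of minimizing Polyak--\L ojasiewicz functions,'' in \emph{COLT}, 2023.
\bibitem{gvl} G.~H. Golub and C.~F. Van Loan, \emph{Matrix Computations}, 4th~ed. Johns Hopkins University Press, 2013.
\end{thebibliography}

\end{document}
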